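# Worst-Case Learning Time of Least Mean Squares Estimation of Graph Signals under Greedy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning time of the least mean squares (LMS) algorithm for band-limited graph signals is governed by a condition number $\kappa$ that depends on the sampling set. We determine how large $\kappa$ can be when $K+p$ of the $N$ vertices are selected greedily for a band of $K$ frequencies. For determinant maximization, the worst case is
$$\kappa=\exp\Big\{(2+o(1))\sqrt{K\ln(N/K)/(p+1)}\Big\},$$
provided that $N/K\to\infty$ and $(p+1)\ln^2N=o(K\ln(N/K))$. For maximization of the smallest eigenvalue, it is $\kappa=N\,K^{(1/2+o(1))\ln K}$, provided that $K\to\infty$, $N/K\to\infty$ and $p+1=K^{o(1)}$. The upper bounds are explicit and hold for every undirected graph and every band. The matching examples are low-pass bands of dense weighted graphs. For the first rule, the order of the exponent is also attained on unweighted graphs, when $N$ exceeds a fixed power of $K$.

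## I. Introduction

Data collected over a network are often modeled as combinations of a few eigenvectors of the graph Laplacian [1]. Such a signal can be recovered from a subset of the vertices, and the stability of the recovery depends on the subset [2], [3]. Di Lorenzo, Barbarossa, Banelli and Sardellitti [4] introduced an LMS algorithm that performs this recovery online. They equipped it with greedy sampling strategies, two of which aim at good conditioning: Max-Det, and Max-$\lambda_{\min}$, which goes back to [2]. These strategies are assessed in [4] by simulation, where Max-Det does better. Later work designed random sampling schemes [5] and proved relative guarantees for greedy minimization of a Bayesian error [6].

Related questions arise in numerical linear algebra. Some set of $K$ vertices always gives $\kappa\le 1+K(N-K)$ [7], and polynomial bounds can be reached by efficient algorithms [8]. With exactly $K$ samples, Max-Det is QR factorization with column pivoting applied to a matrix with orthonormal rows, also known as Q-DEIM. Its standard guarantee is $\kappa=O(N4^K)$ [9], and it finds a volume within a factor $K!$ of the optimum [10].

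Kahan's matrix [11] shows that column pivoting can fail exponentially on general matrices. The orthonormal case is among the problems discussed in [12], and examples of failure in that case are given in [13]. We are not aware of matching upper and lower bounds in terms of $N$ and $K$ for either strategy.

**Contribution:** We prove such bounds, including the leading constants in the exponents.

- For Max-Det, the factor $4^K$ is replaced by a root-exponential one, which also quantifies the benefit of $p$ extra samples (Theorem 1). Its exponent is asymptotically exact on weighted graphs, in the range stated in the abstract (Theorem 2). It has the right order on sufficiently large unweighted graphs (Theorem 3).
- For Max-$\lambda_{\min}$, we obtain a quasi-polynomial guarantee (Theorem 4). Its exponent is asymptotically exact on weighted graphs when $N/K\to\infty$ and $p+1=K^{o(1)}$ (Theorem 5).

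Thus neither strategy guarantees a polynomial learning time with $K$ samples, and their worst-case ranking changes with the number of samples.

Sec. II fixes the model. Secs. III and IV treat the two strategies, Sec. V compares them, and Sec. VI concludes.

## II. Graph Signal Processing Tools

Consider an undirected graph with $N$ vertices and Laplacian $\mathbf L$. Let $\mathbf U\in\mathbb R^{N\times K}$, $K\ge2$, contain the orthonormal eigenvectors that span the band. The band is *low-pass* if they correspond to the $K$ smallest eigenvalues and $\lambda_K(\mathbf L)<\lambda_{K+1}(\mathbf L)$. We write $\boldsymbol u_a^T$ for the row of vertex $a$, so that $\sum_a\boldsymbol u_a\boldsymbol u_a^T=\mathbf I$.

Let $\mathbf H_j$ be the sum of $\boldsymbol u_a\boldsymbol u_a^T$ over the first $j$ selected vertices. With $K+p\le N$ samples, put
$$\mathbf H=\mathbf H_{K+p},\qquad \kappa=\frac{\lambda_{\max}(\mathbf H)}{\lambda_{\min}(\mathbf H)},\qquad q=p+1,\qquad \Lambda=\ln\frac NK .$$
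Since $\mathbf H\preceq\mathbf I$, we have $\kappa\le1/\lambda_{\min}(\mathbf H)$.

**Learning time:** One LMS iteration with step-size $\mu$ multiplies the mean error by $\mathbf I-\mu\mathbf H$ [4]. The smallest possible norm of this matrix is $(\kappa-1)/(\kappa+1)$. Hence the time constant of the best tuned algorithm is of order $\kappa$.

The steady-state error hardly sees this quantity. For white noise of variance $\sigma^2$ and $\mathbf H\succ0$, the formula of [4] gives the mean-square deviation $\mu\sigma^2\sum_i(2-\mu\lambda_i(\mathbf H))^{-1}$. For $\mu\le1$, this lies between $\mu\sigma^2K/2$ and $\mu\sigma^2K$.

**Sampling strategies:** At step $j$, both rules add one unselected vertex, and score it by the $\min(j,K)$ largest eigenvalues of the resulting $\mathbf H_j$. Max-Det maximizes their product, and Max-$\lambda_{\min}$ maximizes their minimum. All our results hold for every way of breaking ties.

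During the first $K$ steps, an exactly dependent row thus scores zero. This follows [2] and the description by volumes in [4]. The tables of [4] use only the nonzero eigenvalues, which gives the same rules whenever any $K$ rows of $\mathbf U$ are independent.

Two elementary facts will be used in the examples.

**Lemma 1.** *Let $\mathbf U$ have $K<N$ orthonormal columns whose span contains $\mathbf 1$, and let $0<\tau<1$. This span is the low-pass band of a complete graph with weights in $[1-\tau,1+\tau]$.*

*Proof.* Take $\mathbf L=N\mathbf I-\mathbf 1\mathbf 1^T+\tau(\mathbf I-\mathbf U\mathbf U^T)$. Its rows sum to zero, and its off-diagonal entries are $-(1+\tau\boldsymbol u_a^T\boldsymbol u_b)$. Its eigenvalues are $0$ and $N$ on the span of $\mathbf U$, and $N+\tau$ on the complement. ∎

**Lemma 2.** *Suppose that $\mathbf H_k$, $k\le K$, has rank $k$ and at least $p+1$ eigenvalues in $(0,x]$. Then $\lambda_{\min}(\mathbf H)\le x$, whichever vertices are selected afterwards.*

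*Proof.* These eigenvectors and the kernel span a space of dimension $K-k+p+1$. It contains a unit vector orthogonal to the remaining $K-k+p$ selected rows. ∎

## III. Worst-Case Analysis of the Max-Det Strategy

During its first $K$ steps, Max-Det selects the row farthest from the span of the previous ones. Afterwards it maximizes $\boldsymbol u_a^T\mathbf H_j^{-1}\boldsymbol u_a$.

### A. Performance Guarantee

The selected rows can be correlated only to the extent that the successive distances decrease, and orthonormality limits this decrease. We turn this observation into a determinant bound, in the spirit of Wilkinson's analysis of complete pivoting [14].

**Theorem 1.** *For every $\mathbf U$ with orthonormal columns and every $0\le p\le N-K$, Max-Det gives*
$$\kappa\le\operatorname{Tr}\mathbf H^{-1}\le eN(1+\ln N)\exp\Big\{2\sqrt{\tfrac{K}{p+1}}\,\big(\sqrt\Lambda+2\big)\Big\}.\tag{1}$$

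*Proof.* If $K+p=N$, then $\mathbf H=\mathbf I$. Otherwise, run the rule for one more step, so that $K+q$ rows are selected.

*Step 1: consequences of the greedy choice.* Number the first $K$ selected vertices $1,\dots,K$. Rotate coordinates so that their rows form a lower triangular matrix with diagonal $d_1\ge\dots\ge d_K>0$. For every vertex $a$ and every $l$,
$$t_{a,l}:=\sum_{j\ge l}u_{aj}^2\le d_l^2 .$$
Summing over $a$, and recalling that rows have norm at most one, gives
$$(K-l+1)/N\le d_l^2\le1.\tag{2}$$

Put $v_{aj}=u_{aj}/d_j$ and $\eta_j=\ln(d_j^2/d_{j+1}^2)$. For $l<i\le K$, since $t_{i,i}=d_i^2$,
$$\sum_{j=l}^{i-1}v_{ij}^2\le\sum_{j=l}^{i-1}\frac{t_{i,j}-t_{i,j+1}}{t_{i,j}}\le\ln\frac{t_{i,l}}{t_{i,i}}\le\sum_{j=l}^{i-1}\eta_j.\tag{3}$$
For an arbitrary vertex, $d_j^2\ge\max(t_{a,j},1/N)$ yields
$$\sum_jv_{aj}^2\le\int_0^1\frac{dt}{\max(t,1/N)}=1+\ln N.\tag{4}$$

*Step 2: a weighted determinant bound.* Let $\mathbf R$ and $\mathbf V$ collect the rows $(v_{aj})_j$ of the first $K$ and of the next $q$ selected vertices, respectively. The matrix $\mathbf R$ is unit lower triangular. Hence, with $\mathbf W=\mathbf V\mathbf R^{-1}$,
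$$\Gamma:=\frac{\det\mathbf H_{K+q}}{\det\mathbf H_K}=\det(\mathbf I_q+\mathbf W\mathbf W^T).$$

For $\alpha,\beta>0$, define
$$\varphi(m)=\beta m+2\alpha\sqrt m,\qquad g_j^2=(1+\ln N)e^{\varphi(K-j)},\qquad\mathbf G=\operatorname{diag}(g_j).$$
Let $\tilde{\mathbf R}=\mathbf G\mathbf R\mathbf G^{-1}$ and $\tilde{\mathbf V}=\mathbf V\mathbf G^{-1}$. Then $\mathbf W=\tilde{\mathbf V}\tilde{\mathbf R}^{-1}\mathbf G$, $\det\tilde{\mathbf R}=1$ and $\|\mathbf G\|=g_1\ge1$. Therefore
$$\Gamma\le g_1^{2q}\det(\tilde{\mathbf R}^T\tilde{\mathbf R}+\tilde{\mathbf V}^T\tilde{\mathbf V}).$$
We apply $\ln\det\mathbf X\le\operatorname{Tr}\mathbf X-K$. Since (4) gives $\|\tilde{\mathbf V}\|_F^2\le q$, we obtain
$$\ln\Gamma\le q\ln g_1^2+q+\Sigma,\qquad\Sigma=\sum_{j<i\le K}v_{ij}^2\,\frac{g_i^2}{g_j^2}.\tag{5}$$

*Step 3: bounding $\Sigma$.* For fixed $i$, the weights $g_i^2/g_j^2$ increase with $j$. By (3) and summation by parts, replacing $v_{ij}^2$ with $\eta_j$ can only increase $\Sigma$. Concavity of $\varphi$ gives
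$$\sum_{i>j}\frac{g_i^2}{g_j^2}\le\sum_{t\ge1}e^{-t\varphi'(K-j)}\le\frac1{\varphi'(K-j)} .$$
The last quantity decreases with $j$, and (2) gives $\sum_{j\le l}\eta_j\le\ln\frac N{K-l}$. A second summation by parts shows that
$$\Sigma\le\sum_{j=1}^{K-1}\frac{\eta_j}{\varphi'(K-j)}\le\frac\Lambda\beta+\sum_{m=1}^{K-1}\frac{\ln(1+1/m)}{\varphi'(m)}\le\frac\Lambda\beta+\frac{2\sqrt K}{\alpha}.$$
With $\beta=\sqrt{\Lambda/(qK)}$ and $\alpha=1/\sqrt q$, inequality (5) becomes
$$\Gamma^{1/q}\le e(1+\ln N)\exp\{2\sqrt{K/q}\,(\sqrt\Lambda+2)\}.$$

*Step 4: the extra samples.* Let $\ell_i$ be the largest value of $\boldsymbol u_a^T\mathbf H_{K+i-1}^{-1}\boldsymbol u_a$ among the vertices available at step $K+i$. Then $\ell_1\ge\dots\ge\ell_q$ and $\Gamma=\prod_i(1+\ell_i)$, so $1+\ell_q\le\Gamma^{1/q}$.

Finally, $\operatorname{Tr}\mathbf H^{-1}=\sum_a\boldsymbol u_a^T\mathbf H^{-1}\boldsymbol u_a$. Each sampled vertex contributes at most $1$, and each other vertex at most $\ell_q$. This proves (1). ∎

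For $p=0$, the bound (1) is asymptotically smaller than that of [9] whenever $\ln N=o(K)$.

### B. Matching Examples

We use a variant of Kahan's matrix [11]. Restricting it to a band keeps its norm small, and alternating its signs makes it compatible with the constant signal.

Let $b<n$ with $b$ even, and let $\varepsilon b\ge2$. Define the unit lower triangular $n\times n$ matrix $\mathbf A$ by
$$A_{i,i-t}=(-1)^{t+1}\varepsilon\qquad(i>b,\ 1\le t\le b),$$
with all other off-diagonal entries zero. Then $\mathbf A\mathbf 1=\mathbf 1$ and $\|\mathbf A\|\le1+\varepsilon b$.

**Lemma 3.** *Let $\mathbf T=\mathbf A\operatorname{diag}(d_j)$, where $d_j>0$ and $d_{j+1}^2\le(1-\varepsilon^2-\theta)d_j^2$ for some $\theta>0$. Then*
$$\sum_{j\ge l}T_{ij}^2\le(1-\theta)d_l^2\qquad(i>l),\tag{6}$$
$$\sigma_{\min}(\mathbf T)\le d_1\Big(1+\frac{\varepsilon^2b}{2+\varepsilon b}\Big)^{-(n-b)}.\tag{7}$$

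*Proof.* The left side of (6) is at most $d_i^2+\varepsilon^2\sum_{j=l}^{i-1}d_j^2$. Insert $\varepsilon^2d_j^2\le d_j^2-d_{j+1}^2-\theta d_j^2$ and telescope.

For (7), let $z\in(0,1)$ solve $\varepsilon\sum_{t=1}^bz^t=1$. Equivalently, $1/z=1+\varepsilon(1-z^b)$. At $z_0=1/(1+\varepsilon/2)$ we have $z_0^b\le2/(2+\varepsilon b)\le1/2$, so $\varepsilon\sum_tz_0^t=2(1-z_0^b)\ge1$. Thus $z\le z_0$, and
$$1/z\ge1+\varepsilon^2b/(2+\varepsilon b).$$
Take $x_j=(-z)^{n-j}/d_j$. Then $(\mathbf T\boldsymbol x)_i=0$ for $i>b$, and hence
$$\|\mathbf T\boldsymbol x\|^2=z^{2(n-b)}\sum_{t=0}^{b-1}z^{2t}\le z^{2(n-b)}d_1^2\|\boldsymbol x\|^2 .\qquad∎$$

In the rest of this section, $n=\lfloor(K-1)/q\rfloor$ and $k=qn<K$.

**Theorem 2.** *Let $N/K\to\infty$ and $(p+1)\Lambda=o(K)$. There are connected weighted graphs with $N$ vertices and a low-pass band of $K$ frequencies on which Max-Det gives*
$$\ln\kappa\ge(2-o(1))\sqrt{K\Lambda/(p+1)}.$$
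*If also $(p+1)\ln^2N=o(K\Lambda)$, the worst-case value of $\ln\kappa$ is therefore $(2+o(1))\sqrt{K\Lambda/(p+1)}$.*

*Proof.* Fix $\delta\in(0,1)$. Let $b$ be the least even integer with $b\ge\sqrt n$, and set
$$\varepsilon^2=\frac{(1-\delta)\Lambda}n,\qquad\theta=\varepsilon^4,\qquad d_j^2=\frac{(1-\varepsilon^2-\theta)^{j-1}}{(1+\varepsilon b)^2}.$$
Then $\varepsilon\to0$, $\varepsilon b\sim\sqrt{(1-\delta)\Lambda}\to\infty$ and $\ln(1/d_n^2)=(1-\delta+o(1))\Lambda$. Eventually $d_n^2>4K/N$.

Let $\mathbf Y=[\,\mathbf I_q\otimes\mathbf T,\ \mathbf 0\,]\in\mathbb R^{k\times K}$, so that $\|\mathbf Y\|\le1$. Define $\boldsymbol w\in\mathbb R^K$ by giving the $j$-th coordinate of each block the value $1/(d_j\sqrt N)$. The squares of these entries sum to less than $1/4$. We can thus choose the other coordinates so that $\|\boldsymbol w\|=1$. Note that $\mathbf Y\boldsymbol w=\mathbf 1/\sqrt N$.

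We now complete $\mathbf Y$ to a band. Put $\mathbf S=(\mathbf I-\mathbf Y^T\mathbf Y)^{1/2}$. Since $\|\mathbf S\boldsymbol w\|^2=1-k/N$, there is an orthogonal $\mathbf O$ with $\mathbf O\mathbf S\boldsymbol w=\sqrt{1-k/N}\,\boldsymbol e_1$. Let $\mathbf Q$ hold the first $K$ vectors of the orthonormal discrete cosine basis of $\mathbb R^{N-k}$. Its first column is constant, and its squared entries are at most $2/(N-k)$. Set
$$\mathbf U=\begin{bmatrix}\mathbf Y\\ \mathbf Q\mathbf O\mathbf S\end{bmatrix}.$$
Then $\mathbf U^T\mathbf U=\mathbf I$ and $\mathbf U\boldsymbol w=\mathbf 1/\sqrt N$, so Lemma 1 provides the graph. The added rows have squared norm at most $4K/N<d_n^2$.

Suppose that the selected rows form an initial segment of each block, and that some block is unfinished. Their span is a coordinate subspace. In an unfinished block, the next row, of index $l$, is at distance $d_l$ from this span. The later rows of that block are strictly closer, by (6), and so are all added rows. By induction, the first $k$ selections are the rows of $\mathbf Y$.

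Now $\sigma_{\min}^2(\mathbf T)$ is an eigenvalue of $\mathbf H_k$ of multiplicity at least $q$, and $\lambda_{\max}(\mathbf H)\ge d_1^2$. Lemma 2 and (7) give
$$\ln\kappa\ge(2-o(1))\,n\varepsilon=(2-o(1))\sqrt{(1-\delta)K\Lambda/q}.$$
Since $\delta$ is arbitrary, the first claim follows. The second follows from Theorem 1. ∎

### C. Unweighted Graphs

The effect does not depend on finely tuned weights. We have not optimized the constants in the next statement.

**Theorem 3.** *Let $K\to\infty$, $N\ge K^{101}$ and $(p+1)\ln N=o(K)$. Eventually there is a connected unweighted graph, with at most $N$ vertices and a low-pass band of $K$ frequencies, on which Max-Det gives $\ln\kappa\ge\frac14\sqrt{K\ln N/(p+1)}$.*

*Proof.* *Step 1: a rational band.* Let $b$ be the least even integer with $b^2\ge48n/\ln N$, and put $\varepsilon=2/b$ and $\theta=\varepsilon^2$. Then $\varepsilon\to0$, $b=o(n)$, and eventually $b^2\le K$. Define
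$$s_j=\lceil K^2e^{3\varepsilon^2j}\rceil,\quad d_j^2=4/s_j\quad(1\le j\le n),\qquad s_0=K^4s_n .$$
For large $K$, Lemma 3 applies, and $s_n\le2K^2N^{1/4}$.

Let $\mathbf X$ have $K$ columns and the following rows:

- the $k$ *special* rows $[\,\mathbf I_q\otimes\mathbf A,\ \mathbf 0\,]$;
- for each column $r\le k$, in position $j$ of its block, a group of $s_j$ copies of $(\boldsymbol e_r+\boldsymbol e_K)^T/2$;
- for each column $r>k$, a group of $s_0$ copies of $\boldsymbol e_r^T$.

Then $\mathbf X\mathbf 1=\mathbf 1$, and $\mathbf X$ has $N_0=O(K^7N^{1/4})$ rows.

Obtain $\mathbf Z$ by multiplying each of the first $k$ columns by its $d_j$, and the others by $s_0^{-1/2}$. With $\nu=q\sum_{j=1}^ns_j/(4s_0)\le K^{-3}$, we have
$$\|\mathbf Z^T\mathbf Z-\mathbf I\|\le 9d_1^2+\sqrt\nu+\nu\le\theta/2$$
for large $K$. Passing to the orthonormal matrix $\mathbf U_0=\mathbf Z(\mathbf Z^T\mathbf Z)^{-1/2}$ multiplies squared distances from rows to spans of rows by factors between $(1+\theta/2)^{-1}$ and $(1-\theta/2)^{-1}$. The same holds for squared singular values of row submatrices.

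We repeat the induction of Theorem 2. Let $l$ be the smallest next index among the unfinished blocks. In $\mathbf Z$, a group row has squared distance at most $d_l^2/4+1/s_0\le(1-\theta)d_l^2$ from the current span. By (6), the bound $(1-\theta)d_l^2$ also holds for every special row that is not next in its block.

Since $(1-\theta)(1+\theta/2)<1-\theta/2$, Max-Det applied to $\mathbf U_0$ selects all special rows first. Lemmas 2 and 3 give
$$\ln\kappa\ge2(n-b)\ln(1+\varepsilon/2)-O(1)=(1-o(1))\sqrt{n\ln N/12},$$
which implies the stated bound. The argument is unchanged if all rows are repeated equally often and rescaled.

*Step 2: integer constraints.* A vector lies in the span of $\mathbf X$ exactly when two conditions hold. It has a constant value $c_r$ on each group $r$, and its special entries are $2(\mathbf I_q\otimes\mathbf A)(c_r)_{r\le k}-c_K\mathbf 1$.

Write the first condition using differences of consecutive members of each group. Write the second using one representative per group, and multiply it by $b$. The resulting integer matrix $\mathbf C$ has entries of modulus at most $2b$, and between $1$ and $K+2$ nonzero entries in each column.

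Hence $\mathbf M=3N_0\mathbf C^T\mathbf C$ is integer and positive semidefinite, and its kernel is the span of $\mathbf X$. Moreover, $M_{uu}\ge3N_0$ and $|M_{uv}|\le h:=24N_0K^2$.

*Step 3: the graph.* Choose a prime $P\in[2h,4h]$, and order the lines through the origin of $\mathbb F_P^2$. Replace each row index $u$ by a clique on $\{u\}\times\mathbb F_P^2$. For $u\ne v$, join $(u,x)$ and $(v,y)$ when $x-y$ is nonzero and lies on one of the first $w_{uv}=h-M_{uv}$ lines. The number of vertices is $N_0P^2=O(K^{25}N^{3/4})$, which is eventually at most $N$.

On signals that are constant on each clique, the Laplacian acts as
$$(P-1)\big[h(N_0\mathbf I-\mathbf 1\mathbf 1^T)+\mathbf M\big].$$
Its eigenvalues are $0$ (once) and $\omega=(P-1)hN_0$ on $\ker\mathbf M$, and they exceed $\omega$ on the complement.

It remains to consider signals that sum to zero on each clique. On the nontrivial characters of $\mathbb F_P^2$, the adjacency block between $u$ and $v$ has eigenvalues in $\{-w_{uv},P-w_{uv}\}$. Its norm there is at most $P$. The Laplacian on these signals is thus at least
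$$P^2+(P-1)\big[h(N_0-1)+3N_0\big]-N_0P>\omega .$$
The graph is therefore connected, and its low-pass band is the span of $\mathbf U_0$ with each row repeated $P^2$ times. ∎

## IV. Worst-Case Analysis of the Max-$\lambda_{\min}$ Strategy

### A. Performance Guarantee

We average a resolvent over all rows, as in the barrier argument of Spielman and Srivastava [15]. Their selection rule is designed to control a potential, whereas the greedy rule controls only one eigenvalue at each step. We bound the other eigenvalues by the scores of the earlier steps.

**Theorem 4.** *For every $\mathbf U$ with orthonormal columns and every $0\le p\le N-K$, Max-$\lambda_{\min}$ gives*
$$\kappa\le1/\lambda_{\min}(\mathbf H)\le2N\,K^{3+\frac12\ln K}.$$

*Proof.* Put
$$\psi(m)=\tfrac12\ln^2m+3\ln m,\qquad x_j=\frac{e^{\psi(K-j+1)-\psi(K)}}{2N}.$$
We show by induction on $j\le K$ that the $j$-th largest eigenvalue of $\mathbf H_j$ is at least $x_j$. The case $j=K$ proves the theorem, because $\mathbf H\succeq\mathbf H_K$.

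Assume the claim for all $l<j$, and write $m=K-j+1$ and $x=x_j$. The matrix $\mathbf H_{j-1}$ has a kernel of dimension $m$. Since $\mathbf H_{j-1}\succeq\mathbf H_l$, its nonzero eigenvalues $h_1\ge\dots\ge h_{j-1}$ satisfy $h_l\ge x_l>x$.

Let $\gamma=3+\ln m$. Then $x_{j-t}/x\ge(1+t/m)^\gamma$. Also, $(1+s)^\gamma-1\ge\gamma s(1+s)$ for $s\ge0$, because $\gamma\ge3$. Hence
$$\sum_{l<j}\frac x{h_l-x}\le\frac m\gamma\sum_{t\ge1}\frac m{t(t+m)}\le\frac{m(1+\ln m)}{3+\ln m}\le m-\frac23 .$$
Since $Nx\le1/2$, it follows that
$$\sum_a\big[1+\boldsymbol u_a^T(\mathbf H_{j-1}-x\mathbf I)^{-1}\boldsymbol u_a\big]=N+\sum_{l<j}\frac1{h_l-x}-\frac mx<0 .$$

Some bracket is therefore negative. Its vertex is not yet selected, because selected rows lie in the range of $\mathbf H_{j-1}$, where the resolvent is positive. Adding this vertex changes the sign of $\det(\mathbf H_{j-1}-x\mathbf I)$. By interlacing, the number of eigenvalues above $x$ rises from $j-1$ to $j$. The greedy choice scores at least as well. ∎

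### B. Matching Examples

The averaging step loses little when the ordinary rows are spread evenly over the coordinates. We add pairs of almost identical vertices that are slightly more attractive than those rows at each step.

**Theorem 5.** *For every $\delta\in(0,1)$ there is an integer $C$ with the following property. If $N\ge CK$ and $p+C\le K/2$, some connected weighted graph with $N$ vertices has a low-pass band of $K$ frequencies on which Max-$\lambda_{\min}$ gives*
$$\kappa\ge\frac N{6K}\exp\Big\{\frac{1-\delta}2\Big[\ln^2\frac K2-\ln^2(p+C)\Big]\Big\}.\tag{8}$$
*Consequently, if $K\to\infty$, $N/K\to\infty$ and $p+1=K^{o(1)}$, the worst-case value of $\kappa$ is $N\,K^{(1/2+o(1))\ln K}$.*

*Proof.* Let $\rho_m=(1-\delta)(\ln m)/m$. Choose $C\ge12/\delta$ so large that
$$\Big(1-\frac\delta2\Big)\frac{\ln(1/\rho_m)-2}{\rho_m}>m+2\qquad(m\ge C).\tag{9}$$
This is possible because the left side is asymptotic to $m(1-\delta/2)/(1-\delta)$.

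*Step 1: the band.* Put $n=\lfloor(K-1)/2\rfloor$, $K'=K-n$ and $N'=N-2n\ge N/2$. Define
$$x_1=3K/N'\le\delta/2,\qquad x_{j+1}=x_je^{-\rho_{K'-j}}\quad(1\le j<n).$$
The vertices consist of $n$ pairs and $N'$ ordinary vertices.

Let $\boldsymbol f_0,\boldsymbol f_1,\dots$ be the real orthonormal Fourier basis of $\mathbb R^{N'}$. Here $\boldsymbol f_0$ is constant, and each cosine is followed by its sine. At every ordinary vertex, the squares of any $t$ consecutive members of $\boldsymbol f_1,\dots,\boldsymbol f_{K'-1}$ have a sum in
$$[(t-2)/N',\ (t+2)/N'].\tag{10}$$

The columns of $\mathbf U$ are the following vectors, extended by zero:

- for $1\le l\le n$, the vector $(1,1)/\sqrt2$ on pair $l$;
- for $1\le l\le n$, the vector equal to $\sqrt{x_l/2}\,(1,-1)$ on pair $l$ and to $\sqrt{1-x_l}\,\boldsymbol f_l$ on the ordinary vertices;
- the vectors $\boldsymbol f_l$ for $l=0$ and for $n<l<K'$.

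These $K$ columns are orthonormal and their span contains $\mathbf 1$, so Lemma 1 provides the graph. Rows from different pairs are orthogonal. The Gram matrix of pair $l$ has eigenvalues $1$ and $x_l$.

*Step 2: the greedy choices.* The first $n$ steps take one vertex from each pair. Indeed, an untouched pair scores at least $1/2$. Completing a pair scores at most $x_1<1/2$, and an ordinary vertex scores at most $K/N'<1/2$.

Suppose next that pairs $1,\dots,j$ have been completed, with $j\ge0$ and $m=K'-j\ge C$. Completing pair $l>j$ scores $x_l$, so the best such score is $x=x_{j+1}$. We claim that every ordinary vertex scores less.

Let $v_l$ be the entry of its row in the column built from $\boldsymbol f_l$. Combine this row, with coefficient $1$, and the rows of each pair $l\le j$, with coefficients $\alpha_l(1,-1)/\sqrt2$. By (10), the squared norm of the combination, minus $x$ times the squared norm of the coefficients, is at most
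$$\frac{m+2}{N'}-x+\sum_{l=1}^j\big[(v_l+\alpha_l\sqrt{x_l})^2-x\alpha_l^2\big].$$
It suffices to make this negative. The minimum of the $l$-th bracket is $-v_l^2x/(x_l-x)$, and the weights $x/(x_l-x)$ increase with $l$. By (10) and summation by parts, the claim reduces to
$$m+2<N'x+\Big(1-\frac\delta2\Big)\sum_{t=3}^j\frac1{x_{j+1-t}/x-1}.\tag{11}$$

Since $\rho_m$ decreases for $m\ge3$, we have $x_{j+1-t}/x\le e^{t\rho_m}$. If $j\le1/\rho_m$, then $N'x\ge3K/e>m+2$, and (11) holds. Otherwise, the inequality $1/(e^s-1)\ge1/s-1/2$ bounds the sum below by
$$\sum_{3\le t\le1/\rho_m}\Big(\frac1{t\rho_m}-\frac12\Big)\ge\frac{\ln(1/\rho_m)-2}{\rho_m},$$
and (11) follows from (9).

*Step 3: the condition number.* The rule thus completes pairs $1,\dots,j_0$, where $j_0=K'-C+1$, before taking any ordinary vertex. Hence $\lambda_{\max}(\mathbf H)=1$, and Lemma 2 gives $\lambda_{\min}(\mathbf H)\le x_{j_0-p}$. Finally,
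$$\ln\frac{x_1}{x_{j_0-p}}=\sum_{m=p+C}^{K'-1}\rho_m\ge\frac{1-\delta}2\big[\ln^2K'-\ln^2(p+C)\big].$$
Since $K'\ge K/2$ and $x_1\le6K/N$, this proves (8). The last claim follows from Theorem 4. ∎

## V. Comparison of the Sampling Strategies

Let $N=\lceil K^\alpha\rceil$ for a fixed $\alpha>1$, and let $K\to\infty$. Consider the worst case over low-pass bands of weighted graphs. Theorems 1, 2, 4 and 5 give the following values of $\ln\kappa$.

| Extra samples | Max-Det | Max-$\lambda_{\min}$ |
|---|---|---|
| $p=0$ | $(2+o(1))\sqrt{(\alpha-1)K\ln K}$ | $(\frac12+o(1))\ln^2K$ |
| $p=\lceil K^\beta\rceil$, $0<\beta<1$ | $(2+o(1))\sqrt{(\alpha-1)K^{1-\beta}\ln K}$ | $\Theta(\ln^2K)$ |
| $p=\lceil K/\ln K\rceil$ | $O(\ln K)$ | $\Omega(\ln K\,\ln\ln K)$ |

With few extra samples, Max-$\lambda_{\min}$ has by far the better guarantee. This concerns in particular the adaptive sampling experiments of [4], which use Max-Det with $p=0$.

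The order is reversed at $p=\lceil K/\ln K\rceil$. Max-Det guarantees a polynomial learning time if and only if $p=\Omega(K/\ln K)$. In contrast, (8) shows that Max-$\lambda_{\min}$ has no polynomial guarantee for any $p=o(K)$.

## VI. Conclusions

We have determined, in the stated ranges and to leading order in the exponent, the worst-case learning time of graph LMS under two greedy sampling rules. It is root-exponential in the bandwidth for Max-Det and quasi-polynomial for Max-$\lambda_{\min}$. The upper bounds use only orthonormality, so they also apply to sensor placement and to Q-DEIM.

Our examples are dense graphs, and we do not know whether low-pass bands of bounded-degree graphs can be equally bad. The exact constant for Max-$\lambda_{\min}$ also remains open when $p$ is a power of $K$.
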